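# Which Contexts Break the $\sqrt T$ Barrier? Instance-Independent Regret in Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the instance-independent regret of linear bandits with i.i.d. contexts and Gaussian noise, for every zero-mean context distribution, up to a factor $O(d^2\log^2T)$. Ghosh and Sankararaman (2022) claimed that bounded stochastic contexts reduce this regret from $\sqrt T$ to $\mathrm{polylog}(T)$. We show that no distribution of finite variance does so, but that heavy-tailed ones can. A distribution that is symmetric or has a density gives regret $o(\sqrt T)$ exactly when its variance is infinite in every direction. Regret $O(\log T)$ is impossible for every distribution, whereas $\log^{1+\epsilon}T$ is attained for each $\epsilon>0$. One-sided contexts meet a second barrier at $T^{1/4}$. For independent Pareto features of index $\alpha\in(1,2)$, the optimal exponent is $\max\{1/4,\,1-1/\alpha\}$, and rounding the features to integers raises it to $1/2$.

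## 1 INTRODUCTION

In a contextual linear bandit, a learner is shown $K$ context vectors in each of $T$ rounds. It selects one and observes a noisy inner product of that vector with an unknown $\theta^*\in\mathbb R^d$. A regret bound is *instance-independent* if it holds for all $\theta^*$ in the unit ball. For adversarial contexts, the best such bound grows like $\sqrt T$ (Chu et al., 2011).

Ghosh and Sankararaman (2022) asked whether random contexts can remove this barrier. They take contexts that are independent across arms, centered, bounded and nondegenerate, and they state a polylogarithmic instance-independent bound. That statement is false (Section 5.1). Their question nevertheless has a positive answer once boundedness is dropped, which leads us to ask:

> *Which context distributions break the $\sqrt T$ barrier, and how far below it can they go?*

A large context reveals a lot about $\theta^*$, but it also makes a mistake expensive. The information in one observation for testing two hypotheses saturates, while the cost of a mistake does not. Moreover, the learner benefits from a large context only if it can afford to play it. We show that a single quantity $\Psi(T)$, computed from pairs of parameters, accounts for all these effects.

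### 1.1 Our Contributions

**Characterization.** For every context distribution, the minimax regret equals $\Psi(T)$ up to a factor $O(d^2\log^2T)$. It is $o(\sqrt T)$ if and only if $\Psi(T)$ is. We make this explicit for symmetric distributions, distributions with a density, and Pareto distributions. To our knowledge, these are the first $o(\sqrt T)$ bounds that hold over the whole parameter ball under Gaussian noise of fixed variance.

**Algorithmic.** An index rule with a truncated quadratic bonus is near-optimal for every distribution. For symmetric distributions, a greedy rule that knows neither the distribution nor the horizon is optimal up to a factor depending only on $d$ and $K$.

**Technical novelty.** We compare $\theta^*$ with its reflection through the current estimate. The sum of the regrets under these two parameters can be minimized without knowing either of them. This turns a two-point lower bound into an algorithm.

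## 2 RELATED WORK

**Contextual Bandits:** Minimax theory has concentrated on bounded contexts and on the factors multiplying $\sqrt T$ (Chu et al., 2011; Abbasi-Yadkori et al., 2011; Li et al., 2019; Jin, 2026). Logarithmic rates are known under gap, margin or anti-concentration conditions (Goldenshluger and Zeevi, 2013; Hao et al., 2020; Bastani et al., 2021; Kim and Oh, 2024). They are not uniform as $\theta^*\to0$. Raghavan et al. (2023) obtain $\tilde O(T^{1/3})$ on average over a prior. The closest uniform results change the noise: it vanishes near the optimal action in Lumbreras and Tomamichel (2024), and it has known, tight bounded support in Xu and Li (2026).

**Heavy Tails:** Heavy-tailed noise increases regret (Shao et al., 2018), as do heavy-tailed contexts in nonparametric bandits (Zhao et al., 2024). In regression it is classical that regressors of infinite variance can speed up least squares (Kanter and Steiger, 1974; Cline, 1989). This is the statistical effect behind our results. It does not by itself determine regret, since Section 5.2 gives three distributions with the same tail index and different rates.

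**Moduli and Quadratic Bonuses:** Our $\Psi$ is in the spirit of the two-point modulus of Donoho and Liu (1991). It is also related to the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021). Quadratic bonuses appear in Jun et al. (2017), Hung et al. (2021) and Oh and Lee (2026), where the worst-case guarantees are of order $\sqrt T$.

## 3 PROBLEM SETUP

Let $K\ge2$ and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. In round $t$, the learner sees $\beta_{1,t},\dots,\beta_{K,t}$ and selects one of them, $X_t$. It observes $y_t=\langle X_t,\theta^*\rangle+\xi_t$, where $\theta^*\in\mathbb B$ and the $\xi_t$ are independent $N(0,1)$ variables.

**Stochastic Assumptions:** The contexts are i.i.d. across arms and rounds, and independent of the noise. Their law $\mu$ is integrable, has mean zero, and is not supported on a proper subspace. We write $\beta,\beta_1,\dots,\beta_K$ for independent draws from $\mu$, and $M=\mathbb E\max_i\|\beta_i\|$.

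**Performance Metric:** The minimax regret for $\mu$ is
$$\mathfrak R(T)=\inf_{\text{algorithms}}\ \sup_{\theta^*\in\mathbb B}\ \mathbb E\sum_{t=1}^T\max_i\langle\beta_{i,t}-X_t,\theta^*\rangle .$$
Algorithms may know $\mu$ and $T$.

**Two-Point Modulus:** A *policy* $\pi$ is a possibly randomized rule that selects a context $X_\pi$ from $\beta_1,\dots,\beta_K$. The greedy policy $g_\Gamma$ maximizes $\langle\beta_i,\Gamma\rangle$, breaking ties toward the smallest index. Define the one-round regret and information by
$$r_\theta(\pi)=\mathbb E\max_i\langle\beta_i-X_\pi,\theta\rangle,\qquad I_\pi(v)=\mathbb E\big[1\wedge\langle X_\pi,v\rangle^2\big].$$
Set
$$\psi_T(\Gamma,v)=\inf_\pi\frac{r_{\Gamma+v}(\pi)+r_{\Gamma-v}(\pi)}{1/T+I_\pi(v)},\qquad \Psi(T)=\sup_{\Gamma\pm v\in\mathbb B}\psi_T(\Gamma,v).$$
We also use a simpler quantity that involves only the one-dimensional marginals of $\mu$:
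$$N(v)=\mathbb E|\langle\beta,v\rangle|,\qquad I(v)=\mathbb E\big[1\wedge\langle\beta,v\rangle^2\big],\qquad \Phi(T)=\sup_{v\in\mathbb B}\frac{N(v)}{1/T+I(v)}.$$

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\mu,d,K$.

## 4 Algorithms for Stochastic Contextual Bandits

Given a set of rounds, let $V=\mathrm{Id}+\sum_sX_sX_s^\top$. The *estimate* from those rounds is the projection of $V^{-1}\sum_sX_sy_s$ onto $\mathbb B$ in the norm $\|x\|_V=(x^\top Vx)^{1/2}$.

**Algorithm 1 (two-point rule).** The inputs are $\lambda>0$ and $\delta\in(0,1)$. In round $t$:

1. Compute $V_t$ and the estimate $\Gamma_t$ from all earlier rounds.
2. Set $\gamma_t=1+\sqrt{\log\det V_t+2\log(1/\delta)}$ and $w_t(x)=1\wedge\gamma_t^2\|x\|^2_{V_t^{-1}}$.
3. Play the context $x$ that maximizes $2\langle x,\Gamma_t\rangle+\lambda w_t(x)$.

**Algorithm 2 (epoch greedy).** Start from $\Gamma=0$. For $k=0,1,\dots$, play $g_\Gamma$ for $2^k$ rounds, then replace $\Gamma$ by the estimate from those rounds alone.

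## 5 Regret Guarantees

**Theorem 5.1 (every distribution).** *Let $L=\log(3+TM)$. Then*
$$\frac{\Phi(T)}{4K}\le\frac{\Psi(T)}4\le\mathfrak R(T)\le123\,d^2L^2\,\Psi(T)+2 .$$
*Algorithm 1 with $\lambda=3\Psi(T)$ and $\delta=e^{-L}$ attains the upper bound.*

Thus polylogarithmic regret is possible exactly when $\Psi$ is polylogarithmic. At the barrier itself, no logarithm is lost.

**Theorem 5.2 (the barrier).**

*(a) For every $\mu$, $\mathfrak R(T)\le C\sqrt T$. Moreover, $\mathfrak R(T)=o(\sqrt T)$ if and only if $\Psi(T)=o(\sqrt T)$.*

*(b) If $\mathbb E\langle\beta,v\rangle^2<\infty$ for some $v\ne0$, then $\mathfrak R(T)\asymp\sqrt T$.*

*(c) Suppose $\mathbb E\langle\beta,v\rangle^2=\infty$ for all $v\neq0$. If $\mu$ is symmetric, or gives zero mass to every affine hyperplane, then $\mathfrak R(T)=o(\sqrt T)$.*

**Theorem 5.3 (symmetric distributions).** *If $\beta$ and $-\beta$ have the same law, then for a universal constant $C$,*
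$$\frac{\Phi(T)}{4K}\le\mathfrak R(T)\le Cd^3K^22^K\,\Phi(T).$$
*Algorithm 2 attains the upper bound at all horizons simultaneously.*

An integral test then describes how low the regret can go.

**Corollary 5.4 (attainable rates).**

*(a) For every $\mu$, $\sum_k1/\mathfrak R(2^k)<\infty$ and $\mathfrak R(T)/\log T\to\infty$.*

*(b) Let $f>0$ be nondecreasing, with $f(T)/\sqrt T$ nonincreasing and $\sum_k1/f(2^k)<\infty$. In every dimension there is a symmetric $\mu$ with i.i.d. coordinates for which $\mathfrak R(T)\asymp f(T)$.*

In particular, $\log^{1+\epsilon}T$ is a minimax rate for every $\epsilon>0$. Many heavy-tailed features, such as counts and prices, are bounded below. These behave differently.

**Theorem 5.5 (one-sided distributions).** *Let $d\ge2$.*

*(a) Suppose $\mu$ is supported in $[-b,\infty)^d$ for some $b>0$. Suppose its support contains points $y,y'$ such that $y-y'$ has both a positive and a negative coordinate. Then $\mathfrak R(T)\ge cT^{1/4}$. If $y$ and $y'$ are atoms, then $\mathfrak R(T)\asymp\sqrt T$.*

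*(b) Let the coordinates of $\beta$ be independent copies of $Y-\mathbb EY$, where $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$ and $1<\alpha<2$. With $\kappa=\max\{1/4,\,1-1/\alpha\}$ and $T\ge2$,*
$$cT^\kappa\le\mathfrak R(T)\le CT^\kappa\log^2T .$$

### 5.1 Special Case: Uniform Contexts

Let $\mu$ be uniform on $[-1/\sqrt d,1/\sqrt d]^d$, with $K=2$ and $T\ge d$. For $v=\sqrt{d/T}\,e_1$ we have $N(v)=1/(2\sqrt T)$ and $I(v)=1/(3T)$. Theorem 5.1 gives
$$\mathfrak R(T)\ge\tfrac3{64}\sqrt T .$$

Now take $d=\lceil\log^3T\rceil$ and failure probability $1/T$. For large $T$, this meets the dimension condition in the main theorem of Ghosh and Sankararaman (2022). Since each round costs at most $2$, their theorem would give polylogarithmic expected regret, which contradicts the display.

Their proof applies a regret bound of the form $\|\theta\|\,\tilde O(\sqrt T)$ to parameters of norm $\tilde O(T^{-1/2})$. The pair $\pm v$ shows that no such bound exists.

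### 5.2 Special Case: Pareto Contexts

Let $d\ge2$ and let $Y$ be as in Theorem 5.5(b). For contexts with i.i.d. coordinates, Theorems 5.3 and 5.5 give the following rates.

| Law of a coordinate | Minimax regret |
|---|---|
| $Y$ with a random sign | $\asymp T^{1-1/\alpha}$ |
| $Y-\mathbb EY$ | $T^{\max\{1/4,\,1-1/\alpha\}}$, up to $\log^2T$ |
| $\lfloor Y\rfloor-\mathbb E\lfloor Y\rfloor$ | $\asymp\sqrt T$ |

The last row shows that Theorem 5.2(c) needs a hypothesis beyond infinite variance.

**Remark 5.6.** The constants in Theorem 5.3 do not depend on $\mu$, so it also describes bounded contexts at finite horizons. Truncating $Y$ at level $B\ge2$ in the first row gives regret of order $\max\{T^{1-1/\alpha},\sqrt{TB^{\alpha-2}}\}$, by formula (6) below. The barrier returns only when $T$ reaches $B^\alpha$.

### 5.3 Proof Sketch

Complete proofs are in the supplementary material.

*Lower bound.* Put a uniform prior on $\Gamma\pm v$. In each round, the regret pays $\psi_T$ times the decrease in the posterior variance of the sign. Any variance that remains is paid for at rate $\psi_T/T$ per round.

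*Upper bound.* By Lemma 6.1 below, the regret of Algorithm 1 in one round is at most $\lambda/T$ plus its expected bonus. The elliptical potential lemma bounds the sum of the bonuses.

*The exponent $1/4$.* Suppose all coordinates of $\theta^*$ are about $-a$, so that large one-sided contexts are bad arms. Without playing them, the learner loses about $1/a$. Alternatively, it can pay $a/\epsilon$ for one context of size $1/\epsilon$, reach precision $\epsilon$, and then lose $T\epsilon^2/a$. The three costs balance at $a=T^{-1/4}$ and $\epsilon=T^{-1/2}$.

## 6 Shifted Regret

Ghosh and Sankararaman compare the regret under $\theta^*$ with the regret under $\theta^*-\Gamma$. We use the reflected parameter $2\Gamma-\theta^*$ instead. Let
$$h(\theta)=\mathbb E\max_i\langle\beta_i,\theta\rangle,\qquad D(\Gamma,v)=h(\Gamma+v)+h(\Gamma-v)-2h(\Gamma).$$
Since $r_\theta(\pi)=h(\theta)-\mathbb E\langle X_\pi,\theta\rangle$, every policy satisfies
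$$r_{\Gamma+v}(\pi)+r_{\Gamma-v}(\pi)=D(\Gamma,v)+2r_\Gamma(\pi).\tag{1}$$
The only term on the right that depends on $\pi$ does not depend on $v$.

**Lemma 6.1.** *Let $\theta,\Gamma\in\mathbb B$, $v=\theta-\Gamma$ and $\lambda\ge3\Psi(T)$. Then $r_\theta(\pi)\le D(\Gamma,v)+2r_\Gamma(\pi)$ for every $\pi$, and*
$$\inf_\pi\big[D(\Gamma,v)+2r_\Gamma(\pi)-\lambda I_\pi(v)\big]\le\lambda/T .$$

*Proof.* The first claim follows from (1), because $r_{\Gamma-v}\ge0$. For the second, note that $(\Gamma\pm v)/3\in\mathbb B$. Regret is positively homogeneous in the parameter, and $I_\pi(v/3)\le I_\pi(v)\le1$. So for each $\eta>0$, some $\pi$ satisfies
$$D(\Gamma,v)+2r_\Gamma(\pi)\le(\lambda+\eta)\big(1/T+I_\pi(v)\big).$$
Let $\eta\to0$. ∎

## 7 Conclusion and Future Work

Random contexts can give polylogarithmic instance-independent regret. This requires infinite variance in every direction, and the gain depends on whether the large contexts are affordable.

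We have not optimized the dependence on $d$ and $K$, and we do not know whether Theorem 5.5(b) needs a logarithmic factor. Algorithm 1 uses $\mu$ through $\Psi(T)$ and $M$. Removing this knowledge for asymmetric distributions is open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- D. Cline. Consistency for least squares regression estimators with infinite variance data. *J. Statist. Plann. Inference*, 1989.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
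- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- A. Ghosh, A. Sankararaman. Breaking the $\sqrt T$ barrier: Instance-independent logarithmic regret in stochastic contextual linear bandits. arXiv:2205.09899, 2022.
- A. Goldenshluger, A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
- B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
- Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. AAAI, 2021.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits: Online computation and hashing. NeurIPS, 2017.
- M. Kanter, W. Steiger. Regression and autoregression with infinite variance. *Adv. Appl. Probab.*, 1974.
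- S.-J. Kim, M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. NeurIPS, 2024.
- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- J. Lumbreras, M. Tomamichel. Linear bandits with polylogarithmic minimax regret. COLT, 2024.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
- M. Oh, H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
- M. Raghavan, A. Slivkins, J. W. Vaughan, Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. *SIAM J. Comput.*, 2023.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.
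- H. Xu, Y. Li. Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022, 2026.
- P. Zhao et al. Contextual bandits for unbounded context distributions. arXiv:2408.09655, 2024.

# Supplementary Material

## A Preliminaries

Write $\theta=\theta^*$ and $Z=\beta_1-\beta_2$. The function $N$ is a norm, and $|r_\theta(\pi)-r_\Gamma(\pi)|\le2M\|\theta-\Gamma\|$. Summing two geometric series gives
$$\sum_{k\ge0}2^k\big(1\wedge4^{-k}y^2\big)\le4|y|\qquad(y\in\mathbb R).\tag{2}$$

**Lemma A.1.**

*(i) $I_\pi(v)\ge c\|v\|^2$ for every policy $\pi$ and every $v$ with $\|v\|\le2$.*

*(ii) $D(\Gamma,v)\le K^2\,\mathbb E\big(|\langle Z,v\rangle|-|\langle Z,\Gamma\rangle|\big)_+$.*

*(iii) $\Psi(T)\ge\Phi(T)/K$.*

*Proof.* (i) For a unit vector $u$,
$$I_\pi(u)\ge\mathbb E\prod_i\big(1\wedge\langle\beta_i,u\rangle^2\big)=I(u)^K.$$
The right side is continuous and positive on the sphere. Also $I_\pi(\epsilon u)\ge\epsilon^2I_\pi(u)/4$ for $0\le\epsilon\le2$.

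(ii) Let $i$ be the arm selected by $g_\Gamma$. Then
$$D(\Gamma,v)=\sum_\pm\mathbb E\max_j\langle\beta_j-\beta_i,\Gamma\pm v\rangle .$$
Each inner product is at most $|\langle\beta_j-\beta_i,v\rangle|-|\langle\beta_j-\beta_i,\Gamma\rangle|$. Bound each maximum by the sum of the positive parts over all unordered pairs of arms.

(iii) Take $\Gamma=0$. Then $D(0,v)\ge\mathbb E|\langle Z,v\rangle|\ge N(v)$ by Jensen's inequality, and $I_\pi(v)\le KI(v)$. ∎

The next proof uses the leave-one-out argument of Forster and Warmuth (2002); see also Mourtada and Rosasco (2022).

**Lemma A.2.** *Play a fixed policy $\pi$ for $n$ rounds. Let $V$ and $\Gamma$ be the resulting matrix and estimate, and let $v=\theta-\Gamma$. With a universal constant $C$,*
$$\mathbb E\|v\|_V^4\le Cd^2,\qquad\mathbb E\big[(nI_\pi(v))^2\big]\le Cd^4 .$$
*Consequently $\mathbb E\|v\|^2\le C'/n$, where $C'$ depends only on $\mu,d,K$.*

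*Proof.* Projection does not increase the error, so
$$\|v\|_V\le1+\Big\|V^{-1/2}\sum_sX_s\xi_s\Big\|.$$
Given the $X_s$, the vector on the right is a centered Gaussian with covariance at most $\mathrm{Id}$. Hence the conditional expectation of $(1\vee\|v\|_V)^4$ is at most $Cd^2$.

Let $W=\mathbb E_x[1\wedge\|x\|^2_{V^{-1}}]$, where $x$ is a fresh copy of $X_\pi$. By Cauchy–Schwarz, $I_\pi(v)\le(1\vee\|v\|_V)^2W$.

Suppose $V$ is built from $j$ samples. The Sherman–Morrison formula gives
$$1\wedge\|x\|^2_{V^{-1}}\le2\|x\|^2_{(V+xx^\top)^{-1}}.$$
The squared norms of all $j+1$ samples with respect to $(V+xx^\top)^{-1}$ are exchangeable and sum to at most $d$. So $\mathbb EW\le2d/(j+1)$.

Adding samples decreases $W$. With $n$ samples, $W^2$ is therefore at most the product of the two independent values computed from disjoint blocks of size $\lfloor n/2\rfloor$. This gives $\mathbb EW^2\le16d^2/n^2$ and the second bound. The last claim follows from Lemma A.1(i). ∎

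## B Proof of Theorem 5.1

The first inequality is Lemma A.1(iii).

**Lower Bound.** Fix $\Gamma\pm v\in\mathbb B$, choose the sign uniformly, and write $\psi=\psi_T(\Gamma,v)$. Let $q_t$ be the posterior probability of the plus sign before round $t$, and let $U_t=q_t(1-q_t)$. Given the past, any algorithm uses some policy $\pi_t$ in round $t$.

Condition on the past and on $X_t$, and put $z=\langle X_t,v\rangle$. The two possible reward densities $p_\pm$ satisfy $\int\sqrt{p_+p_-}=e^{-z^2/2}$. By Bayes' rule, the conditional mean of $\sqrt{U_{t+1}}$ is $\sqrt{U_t}\,e^{-z^2/2}$. By Jensen's inequality, the conditional mean of $U_{t+1}$ is at least $U_te^{-z^2}$. Since $1-e^{-z^2}\le1\wedge z^2$,
$$\mathbb EU_t-\mathbb EU_{t+1}\le\mathbb E[U_tI_{\pi_t}(v)].$$

Both $q_t$ and $1-q_t$ are at least $U_t$. The Bayes regret in round $t$ is therefore at least
$$\mathbb E\big[U_t\big(r_{\Gamma+v}(\pi_t)+r_{\Gamma-v}(\pi_t)\big)\big]\ge\psi\Big(\frac{\mathbb EU_t}T+\mathbb EU_t-\mathbb EU_{t+1}\Big).$$
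As $U_t$ is a concave function of a martingale, $\mathbb EU_t\ge\mathbb EU_{T+1}$. Summing over $t\le T$ gives at least $\psi U_1=\psi/4$.

**Upper Bound.** We use two standard facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). Neither requires bounded contexts.

- With probability at least $1-\delta$, for all $t$, the ridge estimate is within $\gamma_t$ of $\theta$ in the norm $\|\cdot\|_{V_t}$. The same then holds for its projection $\Gamma_t$.
- With $\ell=\log\det V_{T+1}$, we have $\sum_{t\le T}\big(1\wedge\|X_t\|^2_{V_t^{-1}}\big)\le2\ell$.

Condition on the past, and suppose $v=\theta-\Gamma_t$ satisfies $\|v\|_{V_t}\le\gamma_t$. Then $I_\pi(v)\le\mathbb Ew_t(X_\pi)$ for every $\pi$. The policy $\pi_t$ of Algorithm 1 minimizes $2r_{\Gamma_t}(\pi)-\lambda\mathbb Ew_t(X_\pi)$. Lemma 6.1 therefore gives
$$r_\theta(\pi_t)-\lambda\mathbb Ew_t(X_{\pi_t})\le\inf_\pi\big[D(\Gamma_t,v)+2r_{\Gamma_t}(\pi)-\lambda I_\pi(v)\big]\le\lambda/T .$$
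For every other past, $r_\theta(\pi_t)\le2M$.

Since $1\le\gamma_t^2\le2\ell+6L$, the expected regret is at most
$$\lambda+\lambda\,\mathbb E[2\ell(2\ell+6L)]+2MT\delta .$$
We have $\ell\le2d\log(3+\sum_t\|X_t\|)$, and $\log^2$ is concave on $[3,\infty)$. Hence $\mathbb E\ell^2\le4d^2L^2$ and $\mathbb E\ell\le2dL$. The regret is at most $41d^2L^2\lambda+2$. ∎

## C Proof of Theorem 5.2

### C.1 Part (a)

We have $r_\theta(g_\Gamma)\le2M\|\theta-\Gamma\|$. By Lemma A.2, epoch $k$ of Algorithm 2 costs at most $C2^{k/2}$, so its regret is at most $C\sqrt T$. Also $\Psi\le4\mathfrak R$ by Theorem 5.1.

It remains to assume $\Psi(T)=o(\sqrt T)$ and construct an algorithm with regret $o(\sqrt T)$. Fix $J\ge16$, let $T$ be large, and put $n=\lceil T/\sqrt J\rceil$. The constants below do not depend on $J$.

**Regret in Phase 1.** Run Algorithm 2 for $n$ rounds, at cost $C\sqrt n$. Its last completed epoch has length at least $n/4$. It yields an estimate $\Gamma$ with $\mathbb E\|\theta-\Gamma\|^2\le C/n$.

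**Regret in Phase 2.** Given $\Gamma$, we construct a design by a fixed-point equation modelled on that of Lewis (1978). For $V\succeq\mathrm{Id}$, put
$$w_V(x)=\frac{\|x\|^2_{V^{-1}}}{1+\|x\|^2_{V^{-1}}},\qquad s_V(x)=\langle x,\Gamma\rangle+\frac{\sqrt n}Jw_V(x).$$
Let $\pi_V$ select arm $i$ with probability proportional to $\exp(\sqrt n\,s_V(\beta_i))$. Its mean score is within $(\log K)/\sqrt n$ of the largest score. Define
$$F(V)=\mathrm{Id}+\frac nJ\,\mathbb E\,\frac{X_{\pi_V}X_{\pi_V}^\top}{1+\|X_{\pi_V}\|^2_{V^{-1}}}.$$

On the compact convex set $\{\mathrm{Id}\preceq V\preceq\Lambda\,\mathrm{Id}\}$, the matrix inside the expectation has norm at most $\max_i(\|\beta_i\|^2\wedge\Lambda)$. The mean of this bound is $o(\Lambda)$ as $\Lambda\to\infty$. So for large $\Lambda$, the map $F$ sends the set into itself, and it is continuous by dominated convergence.

By Brouwer's theorem, there is a fixed point $V=F(V)$. It can be chosen measurably in $\Gamma$, because the sets of fixed points have a closed graph. Write $\pi=\pi_V$.

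Taking the trace of $V^{-1}F(V)$ gives $\mathbb Ew_V(X_\pi)\le dJ/n$. Comparing mean scores, every policy $\pi'$ then satisfies
$$r_\Gamma(\pi)+\frac{\sqrt n}J\,\mathbb Ew_V(X_{\pi'})\le r_\Gamma(\pi')+\frac C{\sqrt n}.\tag{3}$$
With $\pi'=g_\Gamma$, this gives $r_\Gamma(\pi)\le C/\sqrt n$. We play $\pi$ for $n$ rounds, at expected cost $C\sqrt n$.

**Estimation in Phase 2.** Let $\widehat V$ and $\Gamma'$ be the matrix and estimate from these $n$ rounds, and let $v=\theta-\Gamma'$. Then
$$\widehat V\succeq\widetilde V:=\mathrm{Id}+\frac1J\sum_t\frac{X_tX_t^\top}{1+\|X_t\|^2_{V^{-1}}}.$$
Given $\Gamma$, the matrix $\widetilde V$ has mean $V$. By independence of the summands,
$$\mathbb E\big\|V^{-1/2}\widetilde VV^{-1/2}-\mathrm{Id}\big\|_F^2\le\frac n{J^2}\,\mathbb Ew_V(X_\pi)^2\le\frac dJ .$$

By Markov's inequality and Lemma A.2, outside an event of probability $C/J$ we have
$$\widehat V\succeq V/2,\qquad\|v\|^2_{\widehat V}\le J/2,\qquad\|\Gamma-\Gamma'\|\le\sqrt{J/n}.$$
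When these hold, $\|v\|_V^2\le J$, and so $1\wedge\langle x,v\rangle^2\le2Jw_V(x)$ for all $x$. Then (3) gives, for every $\pi'$,
$$I_{\pi'}(v)\le\frac{2J^2}{\sqrt n}\,r_{\Gamma'}(\pi')+\frac{CJ^{5/2}}n.\tag{4}$$

For large $T$ we have $3J^2\Psi(T)\le\sqrt n$. Insert (4) into Lemma 6.1, applied at $\Gamma'$ with $\lambda=3\Psi(T)$. The terms in $r_{\Gamma'}(\pi')$ have a nonnegative total coefficient and can be dropped. This leaves
$$r_\theta(g_{\Gamma'})\le D(\Gamma',v)\le CJ^3\Psi(T)/T .$$

**Total Regret.** Play $g_{\Gamma'}$ in all remaining rounds. By Cauchy–Schwarz and $\mathbb E\|v\|^2\le C/n$, the exceptional event costs at most $CT/\sqrt{Jn}$. Altogether,
$$\mathfrak R(T)\le CJ^{-1/4}\sqrt T+CJ^3\Psi(T).$$
Divide by $\sqrt T$, let $T\to\infty$, and then let $J\to\infty$. ∎

### C.2 Part (b)

Let $u$ be a unit vector with $\mathbb E\langle\beta,u\rangle^2<\infty$. Taking $v=u/\sqrt T$ gives
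$$\Phi(T)\ge\frac{\sqrt T\,N(u)}{1+\mathbb E\langle\beta,u\rangle^2}.$$
Apply Theorem 5.1 and part (a). ∎

### C.3 Part (c)

As $\epsilon\downarrow0$, the continuous functions $u\mapsto I(\epsilon u)/\epsilon^2$ increase to infinity on the sphere. By compactness they do so uniformly. So for every $H$, there is $\epsilon_0>0$ such that $I(v)\ge H(\|v\|\wedge\epsilon_0)^2$ for all $v$. Hence
$$\Phi(T)\le M\max\big\{\sqrt{T/H},\,1/(H\epsilon_0^2)\big\},$$
and $\Phi(T)=o(\sqrt T)$. For symmetric $\mu$, conclude by Theorem 5.3, which is proved independently in Appendix D.

Now suppose $\mu$ gives zero mass to every affine hyperplane. Put
$$\omega(\eta)=\sup_{\|u\|=1}\mathbb E\big[\|Z\|\,\mathbf 1\{|\langle Z,u\rangle|\le\eta\|Z\|\}\big].$$
We have $\mathbb P(\langle Z,u\rangle=0)=0$ for every unit vector $u$. Compactness and dominated convergence give $\omega(\eta)\to0$ as $\eta\to0$.

Fix $\eta\in(0,1)$ and $\Gamma\pm v\in\mathbb B$. If $\|v\|\le\eta\|\Gamma\|$, use the policy $g_\Gamma$. By (1) and Lemma A.1,
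$$\psi_T(\Gamma,v)\le\frac{K^2\|v\|\,\omega(\eta)}{1/T+c\|v\|^2}\le C\omega(\eta)\sqrt T .$$
Otherwise, use the policy that always plays arm 1. Its two regrets sum to at most $C\|v\|/\eta\le CN(v)/\eta$, and its information is $I(v)$. So $\psi_T(\Gamma,v)\le C\Phi(T)/\eta$.

Letting $T\to\infty$ and then $\eta\to0$ shows that $\Psi(T)=o(\sqrt T)$. Part (a) finishes the proof. ∎

## D Proofs of Theorem 5.3 and Corollary 5.4

### D.1 Theorem 5.3

The lower bound is part of Theorem 5.1. In this subsection $C$ is universal.

The policy $g_\Gamma$ selects arm 1 whenever $\langle\beta_1,\Gamma\rangle\ge0\ge\langle\beta_i,\Gamma\rangle$ for all $i\ge2$. By symmetry and independence, $I_{g_\Gamma}(v)\ge2^{-K}I(v)$. Applying the definition of $\Phi$ to $v/2$ gives
$$N(v)\le2\Phi(T)\big(1/T+I(v)\big)\qquad(\|v\|\le2).$$
Let $v_k$ be the error of the estimate used in an epoch $k\ge1$ that starts by time $T$. Lemma A.2 now yields
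$$\mathbb E\big[(2^kN(v_k))^2\big]\le H^2,\qquad H:=Cd^22^K\Phi(T).\tag{5}$$

By Auerbach's lemma, there is a basis $u_1,\dots,u_d$ with $N(u_j)=1$ in which every coordinate of any $v$ is at most $N(v)$ in absolute value. Put $A(z)=\sum_j|\langle z,u_j\rangle|$. Then
$$|\langle z,v\rangle|\le A(z)N(v),\qquad\mathbb EA(Z)\le2d .$$

Suppose the greedy rule selects arm $j$ when arm $i$ is optimal. Then
$$0\le\langle\beta_i-\beta_j,\theta\rangle\le\langle\beta_i-\beta_j,v_k\rangle .$$
Take $Z$ independent of the run and write $G=|\langle Z,\theta\rangle|$. Summing over pairs of arms, the expected regret of the epochs $k\ge1$ is at most
$$\binom K2\sum_k2^k\,\mathbb E\big[G\,\mathbf 1\{G\le A(Z)N(v_k)\}\big].$$

Condition on $Z$, with $G>0$. By (5), Markov's inequality and (2), the sum is at most
$$G\sum_k2^k\Big(1\wedge\frac{H^2A(Z)^2}{4^kG^2}\Big)\le4HA(Z).$$
These epochs therefore cost at most $4dK^2H$ in total. Epoch 0 costs at most $KN(\theta)\le2K\Phi(T)$. ∎

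### D.2 Corollary 5.4

(a) Fix a unit vector $u$. Taking $v=2^{-k}u$ in the definition of $\Phi(4^k)$ and using (2),
$$\sum_{k\ge0}\frac1{\Phi(4^k)}\le\sum_{k\ge0}\frac{2^{-k}+2^kI(2^{-k}u)}{N(u)}\le\frac2{N(u)}+4 .$$
Since $\Phi$ is nondecreasing, $\sum_k1/\Phi(2^k)<\infty$ and $k/\Phi(2^k)\to0$. Now use $\mathfrak R\ge\Phi/(4K)$.

(b) Suppose the coordinates of $\beta$ are independent copies of a symmetric variable $S$, and put $\iota(\epsilon)=\mathbb E[1\wedge\epsilon^2S^2]$. Then
$$\tfrac12\,\iota(\|v\|_\infty)\le I(v)\le d^2\iota(\|v\|_\infty),\qquad \|v\|_\infty\mathbb E|S|\le N(v)\le d\,\|v\|_\infty\mathbb E|S| .$$
Up to factors depending only on $d$, it follows that
$$\Phi(T)\asymp\mathbb E|S|\,\sup_{0<\epsilon\le1}\frac{\epsilon}{1/T+\iota(\epsilon)}.\tag{6}$$
For $\iota(\epsilon)\asymp\epsilon^\alpha$, this gives the first row of the table in Section 5.2.

Given $f$, define for $k\ge1$
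$$f_k=f(2^k),\qquad a_k=2^k/f_k,\qquad u_k=2^k/f_k^2,$$
and set $u_0=0$. The hypotheses imply that $u_k$ is nondecreasing and that $a_{k+1}/a_k\in[\sqrt2,2]$.

Let $S$ be symmetric with
$$\mathbb P(|S|=a_k)=(u_k-u_{k-1})/a_k^2\le2^{-k},$$
and put the remaining mass at zero. Then $0<\mathbb E|S|\le\sum_k1/f_k<\infty$. By telescoping,
$$\iota(1/a_k)=u_k/a_k^2+\mathbb P(|S|>a_k)\in[2^{-k},2^{1-k}].$$
Thus (6) gives $\Phi(T)\asymp\sup_kf_k/(1+2^k/T)\asymp f(T)$. Theorem 5.3 completes the proof. ∎

## E Proof of Theorem 5.5

### E.1 Part (a)

Choose $w$ with positive coordinates such that $\|w\|=1/2$ and $\langle w,y-y'\rangle=0$. Let $z$ be a positive multiple of $y-y'$ with $|z_k|\le w_k/2$ for all $k$. Put $m(s)=-w+sz$ for $|s|\le1$.

**A pair that is costly to confuse.** The integrand defining $D(-w,z)$ is continuous and nonnegative. At $(y,y',\dots,y')$ it equals $|\langle y-y',z\rangle|>0$. Hence $D(-w,z)>0$.

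For an integer $1\le J\le\sqrt T$, summing second differences gives
$$D(-w,z)=\sum_{|j|<J}(J-|j|)\,D\big(m(j/J),z/J\big).$$
The weights sum to $J^2$, so some $j$ has $D(m(j/J),z/J)\ge c/J^2$. With $a=J/\sqrt T$, set
$$\Gamma=a\,m(j/J),\qquad v=az/J .$$
Then $\Gamma\pm v\in\mathbb B$ and $TD(\Gamma,v)\ge c\sqrt T/J$.

If $y,y'$ are atoms, take $j=0$ instead. The configuration $(y,y',\dots,y')$ then has positive probability, so $TD(\Gamma,v)\ge c\sqrt T$.

**The price of information.** All coordinates of $m(s)$ are negative and bounded away from zero. Hence $-\langle x,m(s)\rangle\ge c\|x\|-C$ for $x\in[-b,\infty)^d$. For any policy, the gap $\Delta=\max_i\langle\beta_i-X_\pi,\Gamma\rangle$ therefore satisfies
$$a\|X_\pi\|\le C\big(\Delta+a+a\min_i\|\beta_i\|\big).$$

We have $|\langle X_\pi,v\rangle|\le a\|X_\pi\|/J$. Also
$$\mathbb E\min_i\|\beta_i\|^2\le\mathbb E\|\beta_1\|\|\beta_2\|<\infty.$$
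Using $1\wedge(p+q)^2\le2p^2+2q$ for $p,q\ge0$, we obtain
$$I_\pi(v)\le C/T+Cr_\Gamma(\pi)/J .$$

By (1), $\psi_T(\Gamma,v)\ge c\min\{TD(\Gamma,v),J\}$. Take $J=\lfloor T^{1/4}\rfloor$ in general, and $J=\lfloor\sqrt T\rfloor$ in the case of atoms. Theorems 5.1 and 5.2(a) finish the proof. ∎

### E.2 Part (b)

Part (a) gives the lower bound $cT^{1/4}$. Since $I(\epsilon e_1)\le C\epsilon^\alpha$, the choice $\epsilon=T^{-1/\alpha}$ gives $\Phi(T)\ge cT^{1-1/\alpha}$. By Theorem 5.1, it remains to show that $\Psi(T)\le CT^\kappa$.

Fix $\Gamma\pm v\in\mathbb B$ and write $D=D(\Gamma,v)$. We may assume $D>0$, since otherwise $\psi_T(\Gamma,v)=0$. The function $D(\Gamma,\cdot)$ is convex and even. So there is a coordinate $k$ such that
$$D\le D(\Gamma,\epsilon e_k),\qquad\epsilon:=d|v_k|\in(0,d].$$
Define
$$a=\|\Gamma\|_\infty=|\Gamma_j|,\qquad b=|\Gamma_k|,\qquad u=\max\{1,b/\epsilon\},$$
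where $j$ is a coordinate attaining the maximum.

Let $Y_{i,l}$ be the uncentered coordinate $l$ of arm $i$. For $s\ge1$, let $E_s=\{Y_{1,k}\in[s,2s]\}$, so that $\mathbb P(E_s)\asymp s^{-\alpha}$. Given $E_s$, the density of $Y_{1,k}$ is at least $c/s$ on $[s,2s]$. Hence, conditionally on $E_s$ and on all the other $Y_{i,l}$,
$$\mathbb E\big[1\wedge\langle\beta_1,v\rangle^2\,\big|\,\cdot\,\big]\ge c\,(1\wedge\epsilon^2s^2).\tag{7}$$

**Paying for a large context.** Take $s=d/\epsilon$. Let $\pi$ play arm 1 on $E_s$ and follow $g_\Gamma$ otherwise. By (7), $I_\pi(v)\ge c\,\mathbb P(E_s)\ge c\epsilon^\alpha$. Also
$$r_\Gamma(\pi)\le C(1+bs)\,\mathbb P(E_s)\le Cu\,\mathbb P(E_s),\qquad D\le C\epsilon .$$
Therefore
$$\psi_T(\Gamma,v)\le\frac{C\epsilon}{1/T+c\epsilon^\alpha}+Cu\le C\big(T^{1-1/\alpha}+u\big).\tag{8}$$
If $\epsilon\ge a/2$, then $u\le2$ and we are done.

**Playing greedily.** Now assume $\epsilon<a/2$, and take $s=a/\max\{b,\epsilon\}=a/(u\epsilon)\ge1$. We claim that
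$$D\le C\epsilon^2s^{2-\alpha}/a,\qquad I_{g_\Gamma}(v)\ge c\epsilon^2s^{2-\alpha}.\tag{9}$$
Granting (9), the inequality of arithmetic and geometric means gives
$$\psi_T(\Gamma,v)\le C\sqrt T\,\epsilon s^{1-\alpha/2}/a\le C\sqrt T/u .$$
Since $\min\{u,\sqrt T/u\}\le T^{1/4}$, this bound and (8) prove $\Psi(T)\le CT^\kappa$.

*The information bound in (9).* If $j=k$, then $s=1$ and Lemma A.1(i) applies. Otherwise, consider the event on which both of the following hold:

- $Y_{i,l}\in[1,2]$ whenever $l\ne j$ and $(i,l)\ne(1,k)$;
- $\operatorname{sgn}(\Gamma_j)(Y_{1,j}-Y_{i,j})>2d$ for all $i\ge2$.

This event has probability at least $c$ and is independent of $Y_{1,k}$. On its intersection with $E_s$, arm 1 is the unique greedy choice, because $bs\le a$. Since $\epsilon s\le a\le1$, inequality (7) gives $I_{g_\Gamma}(v)\ge cs^{-\alpha}\epsilon^2s^2$.

*The bound on $D$ in (9).* The coordinates $Z_l$ are independent, with density at most $\alpha(1+|z|)^{-1-\alpha}$. Put $S=\sum_{l\ne k}\Gamma_lZ_l$. If $j\neq k$, then $S$ has density at most $\alpha/a$. By Lemma A.1(ii),
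$$D\le K^2\epsilon\,\mathbb E\big[|Z_k|\mathbf 1_{\mathcal E}\big],\qquad\mathcal E=\{|\Gamma_kZ_k+S|\le\epsilon|Z_k|\}.$$

Suppose first that $b\le2\epsilon$. Then $j\ne k$ and $s\asymp a/\epsilon$. On $\mathcal E$ we have $|S|\le3\epsilon|Z_k|$. Hence
$$D\le C\epsilon\,\mathbb E\big[|Z_k|\,(1\wedge\epsilon|Z_k|/a)\big]\le C\epsilon^\alpha a^{1-\alpha},$$
which is the claimed bound.

Suppose next that $b>2\epsilon$, so that $s=a/b$. Put $x=|S|/b$. Given $S$, the event $\mathcal E$ forces $|Z_k|\in[2x/3,2x]$ and confines $Z_k$ to an interval of length $4\epsilon x/b$. Therefore
$$D\le\frac{C\epsilon^2}b\,\mathbb E\big[x^2(1+x)^{-1-\alpha}\big]\le\frac{C\epsilon^2}b\,\mathbb E\big[1\wedge x^{1-\alpha}\big].$$
If $j=k$, the right side is at most $C\epsilon^2/a$, and $s=1$. If $j\ne k$, the density bound on $S$ and $\alpha<2$ give $\mathbb E|S|^{1-\alpha}\le Ca^{1-\alpha}$. Then
$$D\le C\epsilon^2b^{\alpha-2}a^{1-\alpha}=C\epsilon^2s^{2-\alpha}/a .$$
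This proves (9) and the theorem. ∎
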